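# How Many Days Does a Switchback Experiment Need? A Sharp Threshold in the State Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Switchback designs cancel autocorrelated reward noise, but they create a carryover that has to be removed using the observed states. We ask how many days of data this requires. In a time-varying linear Markov decision process with $d$-dimensional Gaussian states, we fix the number of days $n$ and let the number of intervals per day $T$ grow. The answer is exactly $d+2$. With $n\le d+1$, never switching within a day is asymptotically minimax, with the exact constant, among all adaptive designs and all estimators. With $n\ge d+2$, coin flips and an unbiased estimator give mean squared error $O(1/T)$ uniformly in the autocorrelation, so the gain from switching can be arbitrarily large. Periodic switchbacks need exactly $d+4$ days.

## 1. Introduction

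***Motivation.*** Wen et al. (2025) compare switchback designs with the alternating-day (AD) design, which keeps one policy for a whole day. They show that switching lowers the mean squared error (MSE) when reward errors are positively correlated and the carryover is weak. Their estimators correct for the carryover by learning the dynamics of a state vector, separately for each time of day.

Their theory lets the number of days grow. Under autoregressive errors the gain has order $1/(nT)$, while their remainder for ordinary least squares (OLS) has order $n^{-3/2}\log(nT)$. Yet the experiments that motivate them last about two weeks and have up to 48 intervals per day. Moreover, the usual way to make a Markov assumption credible is to add state variables. This raises a question: *with $d$ state variables, how many days must an experiment last before switching is of any use?*

***Challenges.*** Two difficulties arise when $n$ is fixed.

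1. The regression coefficients are **incidental parameters**. None is estimated consistently, and the estimators multiply long chains of dependent, noisy matrices.
2. A lower bound must survive **fully observed states and adaptive designs**. It has to rule out every way of extracting the carryover from the states.

***Contributions.*** We determine the thresholds exactly. The table refers to worst-case MSE as $T\to\infty$.

| Days | All designs | Periodic switchbacks |
|---|---|---|
| $n\le d+1$ | AD is asymptotically minimax | No estimator is consistent |
| $n=d+2,\ d+3$ | Coin flips can beat AD by any factor | Every estimator has MSE $\gg1/T$ |
| $n\ge d+4$ | Coin flips can beat AD by any factor | OLS can beat AD by any factor |

The first row holds for every positive bound on the carryover, however small, and for arbitrarily strong autoregressive errors. The upper bounds are non-asymptotic, with explicit dependence on $n$ and $d$. We also show that the choice of estimator matters in this regime. Least squares temporal difference (LSTD) estimation can diverge exponentially in $T$ when $n<4d+4$.

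## 2. Related Works

Three lines of research are relevant.

***Experimental design.*** The closest works are Luo et al. (2024), who introduced the linear model used here, and Wen et al. (2025). Both let $n\to\infty$. So do Li et al. (2023), who find conditions under which designs that hold the action fixed within a day are optimal. For a single long trajectory, designs have been studied under homogeneous dynamics (Glynn et al., 2020), finite carryover (Bojinov et al., 2023; Guo & Liang, 2026) and geometric mixing (Hu & Wager, 2022). Xiong et al. (2024), Hu (2026) and Wu et al. (2026) optimize over richer families of schedules. To our knowledge, no earlier work relates the value of switching to the number of days and the state dimension.

***Off-policy evaluation.*** Our estimator for coin-flip designs is a time-varying least squares version of the Differences-in-Q's (DQ) estimator of Farias et al. (2022). For nonstationary systems, Johari et al. (2025) truncate the Q-function and accept a bias, and Hu & Wager (2022) obtain MSE of order $\log T/T$. Those models are more general than ours. In the linear model, we show that $d+2$ days avoid both the bias and the logarithm. Wang et al. (2020) exhibit exponential error amplification for least squares under distribution shift. Our LSTD example has no shift in the state distribution.

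***Incidental parameters.*** With days and intervals interchanged, our model is a short panel with unit-specific coefficients (Neyman & Scott, 1948). Chamberlain (1992) and Graham & Powell (2012) showed that regular estimation of average coefficients depends on whether there are more periods than regressors. Theorem 2(ii) is a relative of these results, and its proof uses the duality of Barankin (1949). Theorem 1 differs in that the coefficients are chained through time and the design is optimized.

## 3. Preliminaries

***Data.*** On day $i\le n$ and in interval $t\le T$, we observe a state $S_{i,t}\in\mathbb R^d$, an action $A_{i,t}\in\{0,1\}$ and a reward $R_{i,t}$. Throughout, $n\ge2$ and $d\ge1$. Stacking the days gives $S_t\in\mathbb R^{n\times d}$ and $A_t,R_t\in\mathbb R^n$. Noise terms are stacked in the same way.

***Model.*** We use the linear model of Wen et al. (2025) with Gaussian state noise:

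$$
\begin{aligned}
R_{i,t}&=\alpha_t+S_{i,t}^\top\beta_t+\gamma_tA_{i,t}+e_{i,t},\\
S_{i,t+1}&=\phi_t+\Phi_tS_{i,t}+\Gamma_tA_{i,t}+E_{i,t}.
\end{aligned}\tag{1}
$$

Here $S_{i,1}=\phi_0+E_{i,0}$, and the $E_{i,t}\sim N(0,\Omega_t)$ are independent. The vectors $(e_{i,t})_{t\le T}$ are i.i.d. across days and independent of the $E_{i,t}$, with mean zero and covariance $\Sigma_e$.

Under a fixed action schedule, the covariances of the states and rewards do not depend on the schedule. Let $V_t$ be the covariance of $S_{i,t}$. Fix $\rho\in(0,1)$, $\delta\in(0,1]$, $B>0$ and a $T\times T$ matrix $\Sigma$ with diagonal entries at most $\sigma^2$.

**Assumption 1 (Stable dynamics).** For all $t$, we have $\frac12I\preceq V_t\preceq2I$ and

$$
\|V_{t+1}^{-1/2}\Phi_tV_t^{1/2}\|\le\rho,\quad |V_{t+1}^{-1/2}\Gamma_t|\le\delta,\quad |V_t^{1/2}\beta_t|\le B,\quad|\gamma_t|\le B.
$$

**Assumption 2 (Reward covariance).** Under a fixed schedule, $\operatorname{Cov}(R_{i,1},\dots,R_{i,T})\preceq\Sigma$.

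Let $\mathcal M$ be the class of all such models. Its parameters are unknown and may vary freely with $t$, and the intercepts are unrestricted. The experimenter may know $\rho,\delta,B$ and $\Sigma$. In statements about $T\to\infty$ we take

$$
\Sigma_{st}=\frac1{2\pi}\int_{-\pi}^{\pi}e^{\mathrm i(s-t)\omega}f(\omega)\,d\omega
$$

for a fixed continuous, positive spectral density $f$. Thus $f(0)$ is the long-run variance.

***Designs.*** Days are run in order. A *design* draws each action from a distribution that may depend on everything observed so far. It is *non-adaptive* if it ignores states and rewards.

The *$m$-switchback* changes policy every $m$ intervals and gives odd and even days opposite schedules. Write $x_t=1$ if the odd days are treated at time $t$, and $x_t=-1$ otherwise. AD is the case $m=T$. The *Bernoulli design* draws all $A_{i,t}$ by independent fair coin flips.

***Objective.*** The average treatment effect (ATE) compares always treating with never treating:

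$$
\mathrm{ATE}=\frac1T\sum_{t=1}^T(\gamma_t+\beta_t^\top\Delta_t),\qquad \Delta_1=0,\quad\Delta_{t+1}=\Phi_t\Delta_t+\Gamma_t .
$$

We judge a design $\mathcal D$ by the risk of its best estimator,

$$
\mathrm{MSE}^*(\mathcal D)=\inf_{\widehat{\mathrm{ATE}}}\ \sup_{\mathcal M}\ \mathbb E\big(\widehat{\mathrm{ATE}}-\mathrm{ATE}\big)^2 .
$$

We write $c_n=1/\lfloor n/2\rfloor+1/\lceil n/2\rceil$ and, for $n\ge d+2$, $\kappa=n/(n-d-1)$. The letter $C$ denotes constants that depend only on $\rho$, $B$ and $\sigma$.

## 4. The Number of Days Needed for Switching

***Toy example.*** Consider estimators $T^{-1}\sum_tw_t\cdot R_t$ with weights $w_t\in\mathbb R^n$. To remove the intercept we need $\mathbf 1\cdot w_t=0$. To keep the effect of earlier actions, it is natural to require $S_t^\top w_t=S_t^\top w_{t-1}$.

These are $d+1$ linear equations. If $n\le d+1$, they force $w_t=w_{t-1}$, so the weights never change sign and no autocorrelation is cancelled. If $n\ge d+2$, one direction is free at each step. This count is only a heuristic. Theorem 1 shows that no estimator can evade it, and that one free direction is enough.

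### 4.1 Methods

***DQ.*** Under the Bernoulli design, let $P_t$ be the orthogonal projector onto the span of the columns of $S_t$, each centered across days. Put $\bar A_t=n^{-1}\sum_iA_{i,t}$, $w_0=0$ and

$$
w_t=P_tw_{t-1}+j_t,\qquad j_t=\frac{4(A_t-\bar A_t\mathbf 1)}{n-1},\qquad \widehat{\mathrm{ATE}}_{\rm DQ}=\frac1T\sum_tw_t\cdot R_t .\tag{2}
$$

Equivalently, compute $\widehat Q_t=R_t+P_{t+1}\widehat Q_{t+1}$ backwards from $\widehat Q_T=R_T$, and average $j_t\cdot\widehat Q_t$. There is no tuning parameter.

***OLS.*** For each $t$, regress $R_t$ and $S_{t+1}$ on $(\mathbf 1,S_t,A_t)$. Substitute the coefficients into the formula for the ATE.

***LSTD.*** For each action $a$, work backwards in $t$. Regress $R_{i,t}+\widehat V^a_{t+1}(S_{i,t+1})$ on $(1,S_{i,t})$ over the days with $A_{i,t}=a$ to get the value estimate $\widehat V_t^a$. Then average $(\widehat V_1^1-\widehat V_1^0)/T$ over the initial states. This is Algorithm 1 of Wen et al. (2025) with affine features.

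### 4.2 Theoretical analysis

**Theorem 1 (All designs).** *For every $n$, $\mathrm{MSE}^*(\mathrm{AD})=(c_nf(0)+o(1))/T$, and the difference in means attains this. Moreover:*

*(i) If $n\le d+1$, then*

$$\inf_{\mathcal D}\mathrm{MSE}^*(\mathcal D)=\frac{c_nf(0)+o(1)}{T},$$

*where the infimum includes all adaptive designs.*

*(ii) If $n\ge d+2$, then under the Bernoulli design the DQ estimator is unbiased and has MSE at most $C\kappa^3/(nT)$. This holds for every $T$ and every $\Sigma$, stationary or not.*

*(iii) For each $f$ and $\varepsilon>0$ there is a $\kappa_0$ with the following property. If $n\ge d+2$ and $\kappa\ge\kappa_0$, then all non-adaptive designs satisfy $\liminf_T T\,\mathrm{MSE}^*\ge(1-\varepsilon)c_nf(0)$.*

The risk in (i) involves the long-run variance, whereas the bound in (ii) involves only the marginal variance. Part (iii) shows that the dependence on $\kappa$ in (ii) cannot be removed.

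For periodic designs, define $q_{T+1}=0$ and $q_t=\beta_t+\Phi_t^\top q_{t+1}$.

**Theorem 2 (Periodic switchbacks).** *Consider the $m$-switchback, with $m$ fixed in (i) and (ii).*

*(i) If $n\le d+1$, then $\liminf_T\mathrm{MSE}^*>0$.*

*(ii) If $n\le d+3$, then $T\,\mathrm{MSE}^*\to\infty$.*

*(iii) If $n\ge d+4$, then OLS is unbiased. For every $m$, $T$ and $\Sigma$, its MSE equals*

$$
\frac{c_n}{T^2}\Big(x^\top\Sigma_ex+\sum_{t=1}^{T-1}q_{t+1}^\top\Omega_tq_{t+1}\Big)+\mathrm{Rem},\qquad 0\le\mathrm{Rem}\le\frac{C\kappa^4(\delta^2+d/n)}{nT}.
$$

The first term in (iii) is the leading term found by Wen et al. (2025). Here the remainder also decays with $T$. Their comparison of designs therefore holds uniformly in $T$ once $\delta$ and $d/n$ are small.

Say that a design *beats AD* if $\limsup_T\mathrm{MSE}^*(\mathcal D)/\mathrm{MSE}^*(\mathrm{AD})<1$.

**Corollary 1 (Autoregressive).** *Let $\Sigma_{st}=\sigma^2r^{|s-t|}$ with $0\le r<1$. Some design beats AD for some $r$ if and only if $n\ge d+2$. The $m$-switchback beats AD for some $r$ if and only if $n\ge d+4$. In both cases, at or above the threshold, the limiting ratio of risks can be made $O(1-r)$ as $r\to1$.*

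These thresholds come from the carryover. If $\Gamma_t$ is known to vanish, the difference in means under a switchback is unbiased with MSE at most $c_nx^\top\Sigma x/T^2$, even with two days.

## 5. An Exactly Solvable Example

Wen et al. (2025) find that OLS and LSTD rank designs alike as $n\to\infty$. With few days, the two estimators behave very differently.

**Proposition 1.** *Let the states be i.i.d. $N(0,I)$, and let the rewards be i.i.d. noise with variance $\sigma^2$. Take $m=1$ and $n=2k$ with $k\ge d+3$. Put $\lambda=d/(k-d-2)$. Then*

$$
\mathrm{MSE}(\mathrm{LSTD})=\frac{2\sigma^2}{kT^2}\sum_{t=1}^Tb_t,\qquad b_1=1+\frac\lambda2,\quad b_t=1+\lambda+\lambda b_{t-1}.
$$

*This is $O(1/T)$ if $n>4d+4$, tends to $2\sigma^2/k$ if $n=4d+4$, and grows exponentially in $T$ if $n<4d+4$.*

The table gives exact MSEs in this model for $\sigma=1$, $d=3$ and $T=48$. The OLS formula is in Appendix A.4.

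| $n$ | AD, difference in means | $m=1$, OLS | $m=1$, LSTD |
|---|---|---|---|
| 14 | 0.0060 | 0.0176 | $4.7\times10^5$ |
| 16 | 0.0052 | 0.0130 | 0.253 |
| 18 | 0.0046 | 0.0102 | 0.0302 |
| 52 | 0.0016 | 0.0020 | 0.0021 |

The simulations of Wen et al. use a modified LSTD that pools over time, which the proposition does not cover.

## 6. Discussion

Our results suggest a step to take before assessing carryover and correlation: compare the number of days with the state dimension.

1. If $n\le d+1$, use AD or impose more structure on the dynamics.
2. If $n\in\{d+2,d+3\}$ and the autocorrelation is very strong, randomize the switches and use DQ.
3. If $n\ge d+4$, periodic switching with OLS is valid. Its large-$n$ gain is realized when $d/n$ is small.

The lower bounds are worst-case statements as $T\to\infty$, and we give no rate for that limit. They rely on parameters that vary freely over time, so smoothness assumptions such as those of Luo et al. (2024) may change the answer. We do not determine the minimax constant for $n\ge d+2$, the best power of $\kappa$, or the exact rates of periodic designs at $n=d+2$ and $n=d+3$.

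## Appendix A. Proofs of the Upper Bounds

DQ and OLS are invariant to the intercepts and to linear changes of state coordinates. We may therefore take zero intercepts and $V_t=I$. Put $g=1-\rho^2$ and $\bar\delta=\delta/(1-\rho)$. Then $gI\preceq\Omega_t\preceq I$ and $|q_t|\le B/(1-\rho)$.

For a switchback we condition on the first action. Under either design the rows of $S_t$ are then independent. Each is a standard Gaussian vector plus an independent vector of norm at most $\bar\delta$. Let $\mathcal F_t=\sigma(S_1,A_1,\dots,A_{t-1},S_t)$ and $\|Y\|_2^2=\mathbb E|Y|^2$.

### A.1 The weights and the estimation error

**Lemma 1.** *Let $w_0=0$ and $\mathbf 1\cdot w_t=0$. Put $\mu_t=S_t^\top(w_t-w_{t-1})$ and $\nu_t=A_t\cdot w_t-1$. Then*

$$
\sum_tw_t\cdot R_t-T\,\mathrm{ATE}=\sum_t\Big[w_t\cdot e_t+w_t\cdot E_tq_{t+1}+q_t^\top\mu_t+(\gamma_t+q_{t+1}^\top\Gamma_t)\nu_t\Big].\tag{3}
$$

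*Proof.* Let $y_t=S_t^\top w_t-\Delta_t$. By (1), the left side equals $\sum_t(w_t\cdot e_t+\gamma_t\nu_t+\beta_t^\top y_t)$. Also $y_1=\mu_1$ and

$$y_{t+1}-\Phi_ty_t=\mu_{t+1}+\Gamma_t\nu_t+E_t^\top w_t.$$

Substitute $\beta_t=q_t-\Phi_t^\top q_{t+1}$ and sum by parts. ∎

OLS has this form. Let $w_t$ be the vector of least norm satisfying

$$\mathbf 1\cdot w_t=0,\qquad A_t\cdot w_t=1,\qquad S_t^\top w_t=\widehat\Delta_t.$$

The least squares formula gives $\widehat\gamma_t+\widehat\beta_t^\top\widehat\Delta_t=w_t\cdot R_t$ and $\widehat\Delta_{t+1}=S_{t+1}^\top w_t$. Hence $\mu_t=0$ and $\nu_t=0$.

Let $u\in\mathbb R^n$ compute the mean over odd days minus the mean over even days, so $|u|^2=c_n$. Define $\mathcal W=\{\mathbf 1,u\}^\perp$ for OLS and $\mathcal W=\mathbf 1^\perp$ for DQ. Let $p=\dim\mathcal W$, let $X_t$ be the columnwise projection of $S_t$ onto $\mathcal W$, and let $P_t$ project onto the column space of $X_t$.

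With $z_t=S_t^\top u$, $x_0=0$ and $v_0=0$, the OLS weights are

$$
w_t=x_tu+v_t,\qquad v_t=P_tv_{t-1}+j_t,\qquad j_t=(x_{t-1}-x_t)X_t(X_t^\top X_t)^{-1}z_t.\tag{4}
$$

For DQ, set $v_t=w_t$ and take $j_t$ from (2). In both cases

$$v_t=\sum_{k\le t}J_{t,k},\qquad J_{t,k}=P_t\cdots P_{k+1}j_k.$$

### A.2 The weights forget the past

**Lemma 2.** *Take DQ with $n\ge d+2$ or OLS with $n\ge d+4$. Suppose $\|j_k\|_2^2+\|S_{k+1}^\top j_k\|_2^2/p\le a^2$ for all $k$, omitting the second term when $k=T$. Then*

$$\sum_{s,t}|\mathbb E\,v_s\cdot v_t|\le C\kappa^3a^2T.$$

*Proof.* **Step 1: one projection.** Let $t>k$. Condition on $\mathcal F_t$ and $A_t$, and write $v=J_{t,k}$, which we may assume is nonzero. Choose an orthonormal basis of $\mathcal W$ whose first vector is parallel to $v$. In this basis the rows of $X_{t+1}$ are independent Gaussians with covariance $\Omega_t$. The vector $y=X_{t+1}^\top v$ depends only on the first row.

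Let $v'$ be the vector of least norm in $\mathcal W\cap v^\perp$ with $X_{t+1}^\top v'=y$. Whiten the columns, and rotate them so that $y$ lies on the first axis. Then $|v'|^2=y^\top\Omega_t^{-1}y/\chi$. Here $\chi$ is the squared distance from the first column to the span of the others, computed in the last $p-1$ rows.

Given $y$ and those other columns, $\chi$ is noncentral chi-squared with $p-d\ge1$ degrees of freedom. It stochastically dominates $\chi^2_{p-d}$, whose median exceeds $p-d-2/3$ (Chen & Rubin, 1986). So $\chi\ge(p-d)/3$ with conditional probability at least $1/2$.

The vector $P_{t+1}v$ is the solution of $X_{t+1}^\top w=y$ with least norm. It is therefore no longer than $v$, and no longer than $(1-\eta)v+\eta v'$ for any $\eta\in(0,1]$. Use the second bound on an event of probability $1/2$ where $\chi\ge(p-d)/3$, and the first elsewhere. With $\xi_t=\|J_{t,k}\|_2^2$ and $\zeta_t=\|S_t^\top J_{t,k}\|_2^2$, we get

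$$
\xi_{t+1}\le\Big(1-\frac\eta2\Big)\xi_t+\frac{3\eta^2}{2g(p-d)}\,\zeta_{t+1}.\tag{5}
$$

**Step 2: geometric decay.** We have

$$S_{t+1}^\top J_{t+1,k}=\Phi_tS_t^\top v+\Gamma_t(A_t\cdot v)+E_t^\top v.$$

For OLS, $A_t\cdot v=0$. For DQ, it has mean zero and variance $|v|^2/4$ given $\mathcal F_t$. The three terms are thus orthogonal in $L^2$. Since $d+\delta^2/4\le p$,

$$\zeta_{t+1}\le\rho^2\zeta_t+p\,\xi_t.$$

Take $\eta=g^2(p-d)/(24p)$ and $\varepsilon=\eta/(8p)$. The last coefficient in (5) then equals $g\varepsilon/2$, and

$$
\xi_{t+1}+\varepsilon\zeta_{t+1}\le\Big(1-\frac\eta2\Big)\xi_t+\varepsilon\Big(1+\frac g2\Big)(\rho^2\zeta_t+p\xi_t)\le\Big(1-\frac\eta4\Big)(\xi_t+\varepsilon\zeta_t).
$$

Also $\xi_{k+1}+\varepsilon\zeta_{k+1}\le a^2$. With $\vartheta=(1-\eta/4)^{1/2}$, we conclude that

$$
\|J_{t,k}\|_2\le2a\vartheta^{t-k},\qquad(1-\vartheta)^{-1}\le C\kappa,\qquad\|v_t\|_2\le C\kappa a.\tag{6}
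$$

**Step 3: decorrelation.** First, $\mathbb EJ_{t,k}=0$. For DQ, replacing $(A,E)$ by $(1-A,-E)$ negates it. For OLS, negating the $\mathcal W$-components of all state noises does so.

Next, $S_{s+1}$ satisfies a Poincaré inequality with a constant free of $n$ and $d$. This is due to Bardet et al. (2018), and we recall the argument. Write one row as $M+Z$, with $|M|\le\bar\delta$ and $Z$ standard Gaussian. The chi-squared divergence between any two of its conditional laws given $M$ is at most $e^{4\bar\delta^2}-1$. For a smooth function $h$, Cauchy–Schwarz therefore gives

$$\operatorname{Var}\mathbb E[h\mid M]\le(e^{4\bar\delta^2}-1)\,\mathbb E\operatorname{Var}(h\mid M).$$

The Gaussian Poincaré inequality now yields $\operatorname{Var}h\le e^{4\bar\delta^2}\mathbb E|\nabla h|^2$. This tensorizes over the rows.

Let $k\ge s+2$, and let $Y$ be a coordinate of $J_{t,k}$. By the Markov property, $\mathbb E[Y\mid\mathcal F_{s+1}]=h(S_{s+1})$ for some $h$. Given $S_{s+1}$ and the actions, the rows of $S_k$ are Gaussian with covariance at least $gI$. Their means depend on $S_{s+1}$ through a matrix of norm at most $\rho^{k-s-1}$. Differentiating this Gaussian density and applying Cauchy–Schwarz gives

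$$|\nabla h|^2\le g^{-1}\rho^{2(k-s-1)}\,\mathbb E[Y^2\mid S_{s+1}].$$

Since $v_s$ is $\mathcal F_{s+1}$-measurable, it follows that

$$
|\mathbb E\,v_s\cdot J_{t,k}|\le C\rho^{k-s-1}\|v_s\|_2\|J_{t,k}\|_2.\tag{7}
$$

**Step 4: summation.** Use Cauchy–Schwarz for $k\le s+1$ and (7) for larger $k$. By (6),

$$
\sum_{t\ge s}|\mathbb E\,v_s\cdot v_t|\le C\kappa a^2\Big[\sum_{t\ge s}\sum_{k\le\min(t,s+1)}\vartheta^{t-k}+\sum_{k\ge s+2}\rho^{k-s-1}\sum_{t\ge k}\vartheta^{t-k}\Big]\le C\kappa^3a^2.
$$

Summing over $s$ completes the proof. ∎

### A.3 Proofs of Theorems 1(ii) and 2(iii)

***Theorem 1(ii).*** We have $\|j_k\|_2^2=4/(n-1)$. Splitting $S_{k+1}$ into its Gaussian and bounded parts gives

$$\|S_{k+1}^\top j_k\|_2^2\le(d+n\bar\delta^2)\|j_k\|_2^2\le C.$$

So Lemma 2 applies with $a^2=C/n$.

For DQ, $\mu_t=X_t^\top j_t$ and $\nu_t=(A_t\cdot j_t-1)+A_t\cdot P_tw_{t-1}$. Both have mean zero given $\mathcal F_t$. Direct calculation gives

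$$
\mathbb E(q_t^\top\mu_t)^2=\frac{4\|X_tq_t\|_2^2}{(n-1)^2}\le\frac Cn,\qquad \mathbb E\nu_t^2\le\frac{4}{(n-1)^2}+\frac12\|w_{t-1}\|_2^2 .
$$

Each of the last three terms in (3) thus sums to a martingale with variance at most $C(T/n+\sum_t\|w_t\|_2^2)$. The errors $e_t$ are independent of the weights. So the first sum has mean zero and variance at most $\sigma^2\sum_{s,t}|\mathbb E\,w_s\cdot w_t|$. Lemma 2 finishes the proof. ∎

***Theorem 2(iii).*** The matrix $X_k^\top X_k$ is standard Wishart with $n-2$ degrees of freedom, and is independent of $z_k$. Its inverse has mean $I/(n-d-3)$. Therefore

$$
\|j_k\|_2^2\le\frac{4\|z_k\|_2^2}{n-d-3},\qquad\|S_{k+1}^\top j_k\|_2^2\le4\|z_k\|_2^2+d\|j_k\|_2^2,\qquad\|z_k\|_2^2\le\bar\delta^2+c_nd.
$$

Lemma 2 applies with $a^2=C\kappa(\delta^2+d/n)/n$. Only the first two terms of (3) remain, so OLS is unbiased and

$$
T^2\,\mathrm{MSE}=\sum_{s,t}(\Sigma_e)_{st}\,\mathbb E\,w_s\cdot w_t+\sum_{t=1}^{T-1}q_{t+1}^\top\Omega_tq_{t+1}\|w_t\|_2^2.
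$$

By (4), $w_s\cdot w_t=c_nx_sx_t+v_s\cdot v_t$. The first part gives the stated leading term. The second gives a sum of variances, which Lemma 2 bounds. ∎

### A.4 Proof of Proposition 1

Unrolling the regressions, the estimated total value of action $a$ is $\sum_tw_t\cdot R_t$. Here $w_0=\mathbf 1/n$, and $w_t$ is the vector of least norm that is supported on the $k$ days with $A_{i,t}=a$ and satisfies $\mathbf 1\cdot w_t=1$ and $S_t^\top w_t=S_t^\top w_{t-1}$.

Let $\bar S_t$ and $G_t$ be the mean and centered Gram matrix of the states on those days. Then

$$|w_t|^2=1/k+y_t^\top G_t^{-1}y_t,\qquad y_t=S_t^\top w_{t-1}-\bar S_t.$$

The vector $y_t$ is independent of $G_t$, and $\mathbb EG_t^{-1}=I/(k-d-2)$. We have $y_1\sim N(0,I/(2k))$. For $t\ge2$, $w_{t-1}$ is supported on the other $k$ days, so $y_t\sim N(0,(|w_{t-1}|^2+1/k)I)$ given the past. Hence $b_t=k\|w_t\|_2^2$ obeys the stated recursion. The two actions use disjoint rewards, so their variances add. ∎

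In the same model, $z_t\sim N(0,c_nI)$, $X_t$ and $v_{t-1}$ are independent. So (4) gives the OLS column of the table:

$$
\mathrm{MSE}=\frac{\sigma^2}{T^2}\sum_t(c_n+\|v_t\|_2^2),\qquad\|v_t\|_2^2=\frac d{n-2}\|v_{t-1}\|_2^2+\frac{(x_{t-1}-x_t)^2c_nd}{n-d-3}.
$$

## Appendix B. Proofs of the Lower Bounds

### B.1 Two reductions

***Removing the intercepts.*** Let $p(y\mid A)$ be the density of all states and rewards when the action array $A$ is imposed. Under a design, $(A,y)$ has density $p(y\mid A)\,\varpi(A,y)$, where $\varpi\in[0,1]$ is the product of the assignment probabilities. This factorization holds whenever observations do not depend on later actions. In particular, it holds for mixtures of models.

Take a prior on models with zero intercepts and Gaussian errors, and let $y_i^\circ$ be the states and rewards of day $i$. Adding the same vector $Z\sim N(0,\tau^2I)$ to every day changes only the intercepts. Compare the data $y_i=y_i^\circ+Z$ with $y_i'=y_i^\circ-y_1^\circ+Z$.

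For a fixed model and a fixed $A$, their total variation distance tends to zero as $\tau\to\infty$. There are finitely many $A$ and $\varpi\le1$, so the same holds uniformly over designs. The ATE is bounded, so estimators may be taken bounded. Thus any lower bound on the Bayes risk from $y'$ that is free of $\tau$ is a lower bound on $\mathrm{MSE}^*$.

Put $N=n-1$, and let the columns of $Q\in\mathbb R^{n\times N}$ be an orthonormal basis of $\mathbf 1^\perp$. The likelihood of $y'$ depends on the model only through $Q^\top y^\circ$. From now on, $S_t$ and $R_t$ denote these contrasts. For fixed actions they consist of $N$ independent rows following (1) without intercepts. The action vectors are $a_t=Q^\top A_t$, and $|a_t|^2\le1/c_n$.

***Independent blocks.*** Our submodels have $K$ disjoint blocks of intervals, which are independent for fixed actions. Block $b$ has a parameter $\theta_b$ in a small open neighborhood $U$ of the point $\theta_0$ at which all coefficients vanish and all $\Omega_t=I$. Outside the blocks, the parameters take these null values. Then

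$$\mathrm{ATE}=T^{-1}\sum_b\psi(\theta_b),\qquad\psi(\theta_0)=0.$$

At $\theta_0$, the data of a block have a law $P_0$, with density $p_0$, that is unaffected by the actions. Let $D_\theta$ be the likelihood ratio of a block with respect to $P_0$. Its logarithm is a quadratic polynomial in Gaussian variables. For small $U$, the map $\theta\mapsto D_\theta$ is therefore smooth into $L^2(P_0)$.

**Lemma 3.** *Fix $\theta^1,\dots,\theta^J\in U$ and reals $\lambda_j$. Put*

$$\ell=\sum_j\lambda_j(D_{\theta^j}-1),\qquad\Lambda=\sum_j\lambda_j\psi(\theta^j).$$

*Suppose $K/T\to\omega>0$. Suppose also that $\mathbb E\ell^2\le\mathcal I$ for any block with parameter $\theta_0$, whatever the other blocks' parameters, under every design in a given class. Then, with the infimum taken over that class,*

$$\liminf_TT\inf_{\mathcal D}\mathrm{MSE}^*(\mathcal D)\ge\omega\Lambda^2/\mathcal I.$$

*Proof.* Fix $\eta\in(0,1)$ and put $h_0=\eta/(2J\max_j|\lambda_j|)$. For $|h|\le h_0$, draw the block parameters independently, with mass $\eta/(2J)+h\lambda_j$ at $\theta^j$. The remaining mass, at least $1-\eta$, is at $\theta_0$. The mixture density $p_h$ of one block satisfies $\partial_hp_h=p_0\ell$ and is at least $1-\eta$ times the null density.

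The score for $h$ is the sum of the block scores $p_0\ell/p_h$. Each has second moment at most $\mathcal I/(1-\eta)$. They are orthogonal even under an adaptive design. To see this, give each block its own value of $h$, and differentiate the identity "total probability equals one" in two of these values. The Fisher information is thus at most $K\mathcal I/(1-\eta)$.

The mean $\mathbb E[\mathrm{ATE}\mid h]$ is affine in $h$ with slope $K\Lambda/T$. Give $h$ the cosine-squared prior on $[-h_0,h_0]$, whose information is $\pi^2/h_0^2$. The van Trees inequality (Gill & Levit, 1995) gives

$$
\mathbb E\big(\widehat{\mathrm{ATE}}-\mathbb E[\mathrm{ATE}\mid h]\big)^2\ge\frac{(K\Lambda/T)^2}{K\mathcal I/(1-\eta)+\pi^2/h_0^2}.
$$

Also $\operatorname{Var}(\mathrm{ATE}\mid h)\le K\eta\max_j\psi(\theta^j)^2/T^2$. Apply the triangle inequality in $L^2$, let $T\to\infty$, and then let $\eta\to0$. ∎

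### B.2 Proof of the rest of Theorem 1

Under AD, the difference in means is unbiased. Its variance is at most $c_n\mathbf 1^\top\Sigma\mathbf 1/T^2=(c_nf(0)+o(1))/T$, by Fejér's theorem. It remains to prove the lower bounds.

**Step 1: the errors.** Fix $0<\varepsilon<\min f/3$. Use $K=\lfloor T/L\rfloor$ consecutive blocks of length $L$. Let $\Pi$ project onto the vectors that are constant on each block and zero elsewhere. We claim that for $L$ large, depending only on $f$ and $\varepsilon$,

$$
\Sigma\succeq2\varepsilon I+(f(0)-3\varepsilon)\Pi.\tag{8}
$$

For $z\in\mathbb R^T$, let $y=\Pi z$, extended by zeros. Then $\sum_t(y_{t+1}-y_t)^2\le4|y|^2/L$. So its Fourier transform $\hat y$ concentrates at frequency zero as $L\to\infty$, uniformly in $z$ and $T$. By Parseval and Cauchy–Schwarz,

$$
|y|^4=(z\cdot y)^2\le z^\top(\Sigma-2\varepsilon I)z\cdot\frac1{2\pi}\int\frac{|\hat y|^2}{f-2\varepsilon}\le z^\top(\Sigma-2\varepsilon I)z\cdot\frac{|y|^2}{f(0)-3\varepsilon}
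$$

for large $L$. This proves (8).

Take Gaussian errors with $\Sigma_e=\varepsilon I+(f(0)-3\varepsilon)\Pi$. The covariance $\Sigma_L$ of one block satisfies $\Sigma_L\mathbf 1=F\mathbf 1$, where $F=f(0)-2\varepsilon$.

Number the intervals of a block $1,\dots,L$, and draw its first state afresh from $N(0,I)$. The block parameter consists of $\beta_t,\gamma_t$ for $1\le t\le L$ and $\Phi_t,\Gamma_t,\Omega_t$ for $1\le t<L$. For small $U$, Assumption 1 holds and the states add at most $\varepsilon I$ to the reward covariance. By (8), the submodel lies in $\mathcal M$.

**Step 2: passing an effect through the states.** Let $\mathcal H$ be the $L^2$ space of functions of a block's actions and data, under counting measure times $P_0$. Let $\mathcal G\subset\mathcal H\times\mathbb R$ be the closed span of the pairs $(D_\theta-1,\psi(\theta))$ for $\theta\in U$. It contains all their derivatives in $\theta$.

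Put $\widetilde R_t=\sum_s(\Sigma_L^{-1})_{ts}R_s$ and $c=\min(1,d/N)$, and let $P_s$ project onto the column space of $S_s$. We claim that

$$
\big(a_1^\top P_2\cdots P_t\widetilde R_t,\ c^{\,t-1}\big)\in\mathcal G,\qquad1\le t\le L.\tag{9}
$$

For $t=1$, differentiate in $\gamma_1$. For $t\ge2$, choose vectors $g_s,h_s\in\mathbb R^d$ and covariance matrices $W_s$ near $I$, for $2\le s\le t$. Set

$$
\Gamma_1=\epsilon_1g_2,\qquad\Phi_s=\epsilon_sg_{s+1}h_s^\top\ \ (2\le s<t),\qquad\beta_t=\epsilon_th_t,\qquad\Omega_{s-1}=W_s,
$$

and leave the other parameters at their null values. Then $\psi=\epsilon_1\cdots\epsilon_t\prod_{s=2}^th_s^\top g_s$.

Each $\epsilon_s$ enters exactly one factor of the likelihood. The mixed derivative in $\epsilon_1,\dots,\epsilon_t$ at zero is therefore

$$
\Big(a_1^\top H_2(S_2)\cdots H_t(S_t)\widetilde R_t,\ \prod_{s=2}^t\frac{\mathbb E_0\operatorname{tr}H_s}{N}\Big),\qquad H_s(S)=D_{W_s}(S)\,SW_s^{-1}g_sh_s^\top S^\top.\tag{10}
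$$

Here $D_W(S)$ is the likelihood ratio of $N(0,W)$ rows to $N(0,I)$ rows. We used $\mathbb E_0H_s=(h_s^\top g_s)I_N$.

The pair (10) is multilinear in the $H_s$. It is also continuous in their $L^2(P_0)$ norms, because $S_2,\dots,S_t,\widetilde R_t$ are independent under $P_0$. So (10) lies in $\mathcal G$ whenever each $H_s$ belongs to

$$\mathcal K=\overline{\operatorname{span}}\{D_W(S)\,SMS^\top:\ W\text{ near }I,\ M\in\mathbb R^{d\times d}\}.$$

To prove (9), it suffices to show that the projector onto the column space of $S$ lies in $\mathcal K$.

Let $G=S^\top S$. Then $D_W$ is a constant multiple of $\exp\{\operatorname{tr}((I-W^{-1})G)/2\}$. By uniqueness of Laplace transforms, these functions span a dense subspace of the functions of $G$ that are square integrable under $(1+\operatorname{tr}G)^2dP_0$. Since $\|SMS^\top\|_F\le\|M\|_F\operatorname{tr}G$, entrywise approximation gives $S(G+\eta I)^{-1}S^\top\in\mathcal K$ for every $\eta>0$. As $\eta\to0$, this converges boundedly to the projector, whose trace is $cN$. This proves (9).

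Summing (9) over $t$ gives $(\ell_*,\Lambda_*)\in\mathcal G$, where

$$
\ell_*=\sum_{t=1}^La_1^\top P_2\cdots P_t\widetilde R_t,\qquad\Lambda_*=\sum_{t=1}^Lc^{\,t-1}.
$$

This pair is a limit of finite combinations $(\ell,\Lambda)$. At $\theta_0$ the block's data have law $P_0$ under every design, so $\mathbb E(\ell-\ell_*)^2\le\|\ell-\ell_*\|_{\mathcal H}^2$. We may therefore apply Lemma 3 to the limit pair.

**Step 3: part (i).** If $n\le d+1$, then every $P_s$ equals $I_N$. Hence

$$\Lambda_*=L,\qquad\ell_*=F^{-1}a_1\cdot\sum_{t=1}^LR_t.$$

Consider adding $hA_{i,1}$ to every reward of the block on day $i$, where $A_{i,1}$ is the block's first action. In this family observations do not depend on later actions. Its likelihood ratio,

$$\exp\{h\ell_*-h^2L|a_1|^2/(2F)\},$$

thus has mean one under any design. Differentiating twice at $h=0$ gives

$$\mathbb E\ell_*^2=\frac LF\,\mathbb E|a_1|^2\le\frac L{c_nF}.$$

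Lemma 3 with $\omega=1/L$ yields $\liminf_TT\inf_{\mathcal D}\mathrm{MSE}^*\ge c_nF$. Letting $\varepsilon\to0$ proves (i).

Under AD we have $a_t=a_1$. For any $n$, the pair displayed at the start of this step is then the derivative along a common shift of the $\gamma_t$. This gives the lower bound for AD.

**Step 4: part (iii).** Under a non-adaptive design and $\theta_0$, the vector $a_1$ is independent of the block's data. The $P_s$ are independent projectors with mean $cI_N$. Hence

$$
\mathbb E\ell_*^2=\mathbb E|a_1|^2\sum_{s,t}(\Sigma_L^{-1})_{st}\,c^{\max(s,t)-1}.
$$

Now $1-c\le2/\kappa$, and $L$ and $\Sigma_L$ do not depend on $n$ or $d$. As $\kappa\to\infty$, the double sum tends to $L/F$ and $\Lambda_*$ tends to $L$. Lemma 3 gives the lower bound $c_nF(1-o(1))$. Since $\varepsilon$ is arbitrary, (iii) follows. ∎

### B.3 Proofs of Theorem 2(i) and 2(ii)

Take $\Phi_t=0$ and independent Gaussian errors of variance $\min f/2$. Rescale the rewards so that this variance is one. Each interval $t$ that follows a switch forms a block, so $K/T\to1/m$. Its parameter is $(\Gamma,\Omega,\beta,\gamma)=(\Gamma_{t-1},\Omega_{t-1},\beta_t,\gamma_t)$. For small $U$ this submodel lies in $\mathcal M$.

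With $a=a_{t-1}=-a_t$, the block satisfies

$$
S=a\Gamma^\top+E,\qquad R=S\beta-\gamma a+e,\qquad\psi=\gamma+\beta^\top\Gamma.
$$

The sign of $a$ is immaterial, since it is reversed by negating the data. This is an exponential family with statistic

$$Y=(G,z,y,r)=(S^\top S,\ S^\top a,\ S^\top R,\ a\cdot R)$$

and natural parameter

$$
\eta_G=\tfrac12(I-\Omega^{-1}-\beta\beta^\top),\qquad\eta_z=\Omega^{-1}\Gamma+\gamma\beta,\qquad\eta_y=\beta,\qquad\eta_r=-\gamma.
$$

The map $\theta\mapsto\eta$ is a diffeomorphism onto a neighborhood of zero. In particular, $Y$ is complete and sufficient. Write $D_\theta=e^{\langle\eta,Y\rangle}/M(\eta)$.

***Part (i).*** We may assume $d=N$, by making any further state coordinates pure noise. The $(d+1)\times(d+1)$ matrix $(S,a)^\top(S,R)$ has rank at most $d$. So its determinant

$$
\mathcal P(Y)=r\det G-z^\top\operatorname{adj}(G)\,y
$$

vanishes on all possible data. Normalize the derivatives $\partial=(\partial_G,\partial_z,\partial_y,\partial_r)$ in $\eta$ so that $\partial e^{\langle\eta,Y\rangle}=Ye^{\langle\eta,Y\rangle}$. For a smooth bump function $\chi\ge0$ supported near zero, define the signed measure

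$$\lambda(d\eta)=M(\eta)\,[\mathcal P(-\partial)\chi](\eta)\,d\eta.$$

Integration by parts gives

$$
\int D_\theta\,d\lambda=0,\qquad\int\psi\,d\lambda=\int\chi\cdot\mathcal P(\partial)[\psi M]\,d\eta.
$$

We show that the second integral is nonzero. We have $\psi=-\eta_r+\eta_y^\top\Omega(\eta_z+\eta_r\eta_y)$. On the slice where $\eta_z$, $\eta_y$ and $\eta_r$ vanish,

$$
\partial_r(\psi M)=-M,\qquad\partial_{z_j}\partial_{y_k}(\psi M)=\Omega_{jk}M=d^{-1}\partial_{G_{jk}}M,
$$

because $\mathbb E_\theta G=d\,\Omega$ there. Using $\operatorname{tr}(\operatorname{adj}(G)G)=d\det G$, we obtain

$$\mathcal P(\partial)[\psi M](0)=-2\,\mathbb E_0\det G<0.$$

Hence $\int\psi\,d\lambda\ne0$ when the support of $\chi$ is small.

The identity $\int D_\theta\,d\lambda=0$ implies that $\lambda$ has total mass zero. Its normalized positive and negative parts are therefore two priors with the same law for the data and different means of $\psi$. Apply each independently across the blocks. The two data distributions coincide, while the ATE concentrates at two distinct constants. So no estimator is uniformly consistent. ∎

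***Part (ii).*** We first show that no element of $L^2(P_0)$ is unbiased for $\psi$ on $U$. It suffices to treat $N=d+2$, because we can append rows with action value zero and let the estimator ignore them.

Let $X$ be the projection of $S$ onto $a^\perp$, and put

$$\bar z=z/|a|^2,\qquad w=-a/|a|^2+2X(X^\top X)^{-1}\bar z.$$

Then $w\cdot R=\gamma+\beta^\top\bar z+w\cdot e$, and $w\cdot R$ is a function of $Y$. The matrix $X^\top X$ is Wishart with $d+1$ degrees of freedom and is independent of $\bar z$. Thus

$$
|w|^2=|a|^{-2}+4\,\bar z^\top\Omega^{-1}\bar z/\chi_2^2,
$$

with $\chi^2_2$ independent of $\bar z$. It follows that $\mathbb E|w|<\infty$ and $\mathbb E|w|^2=\infty$. So $w\cdot R$ is unbiased and has infinite variance. If a square-integrable unbiased estimator existed, its conditional expectation given $Y$ would equal $w\cdot R$ by completeness. This is a contradiction.

Now suppose that $|\Lambda|\le C_0\|\ell\|_{L^2(P_0)}$ for some $C_0$ and all the finite combinations in Lemma 3. The Riesz representation theorem would give $\varphi\in L^2(P_0)$ with $\mathbb E_0[\varphi(D_\theta-1)]=\psi(\theta)$ on $U$. Then $\varphi-\mathbb E_0\varphi$ would be unbiased, which is impossible. So $\Lambda^2/\mathcal I$ can be made arbitrarily large in Lemma 3, and $T\,\mathrm{MSE}^*\to\infty$. ∎

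### B.4 Proof of Corollary 1

Necessity follows from Theorems 1(i) and 2(ii). For sufficiency, note that $f(0)=\sigma^2(1+r)/(1-r)$, whereas the bound in Theorem 1(ii) does not depend on $r$.

For the switchback, cut each gap between consecutive intervals independently with probability $1-r$. Then $r^{|s-t|}$ is the probability that $s$ and $t$ lie in the same piece. On a piece of length $l$, we have $|\sum x_t|\le\min(m,l)$, so $(\sum x_t)^2\le ml$. Hence

$$x^\top\Sigma_ex\le x^\top\Sigma x\le\sigma^2mT.$$

Theorem 2(iii) now bounds $T\,\mathrm{MSE}$ by a constant free of $r$. Dividing by $c_nf(0)$ completes the proof. ∎
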